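\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Universality of scalar Neural Integral Equations and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximation theorems for neural integral equations usually assume that the target is itself an integral equation. We remove this assumption and study uniform approximation, on compact sets of continuous inputs, by one scalar equation with no hidden channel, encoder or decoder. The equation has a bias and the integrand $k(t,s)\sigma(y(s))$, with $\sigma$ fixed and continuous. Volterra equations of this form approximate every continuous causal operator that preserves the initial value if and only if $\sigma$ is affine on no interval and no two distinct translates of $\sigma$ agree on an interval. For a class of analytic activations that includes $\tanh$, Fredholm equations approximate every continuous operator, provided that the output is the limit of the fixed point iteration started at the input. In contrast, uniqueness of solutions for all inputs rules out uniform universality for scalar equations with any continuous Urysohn kernel, because it forces a linear functional of the input to increase with the solution. Finally, for smooth sigmoidal activations, the population loss on the Hilbert space of Volterra kernels and biases has no spurious local minima. The results are qualitative and give no rates.
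\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Integral equations describe systems whose state depends on a whole history, or on distant parts of the domain. Neural fields \cite{Amari} and population models with memory \cite{GLS} are classical examples. Neural integral equations (NIEs) \cite{NIE} turn such equations into a learning model: the kernel is trainable, and the prediction for an input $f$ is the solution of $y=f+T(y)$. Zappala \cite{Z} introduced a spectral version, in which the equation is projected on Chebyshev polynomials and solved by fixed point iteration.

In operator learning the law behind the data is unknown, and it need not be an integral equation. One of the two datasets of \cite{Z}, for instance, comes from a delay system. Yet the guarantees for the learned equations in \cite{NIE,Z,GSY} assume that the target is an integral equation. It is therefore natural to ask which input-output maps the model can reach. One might expect very few. The integrand sees one value $y(s)$ at a time, and $y$ is both the only state variable and the output, so there seems to be no room for intermediate computations. For neural ODEs, a similar lack of room is a real limitation, which is repaired by adding hidden variables \cite{DDT}.

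This article shows that integral equations need no hidden variables, and identifies an obstruction of a different kind. On compact sets of inputs we prove the following.
\begin{itemize}
\item Scalar Volterra equations with one fixed activation $\sigma$ approximate all continuous causal operators that preserve the initial value, exactly when $\sigma$ satisfies two local conditions (Theorem~\ref{thm:volterra}). Thus $\tanh$, softplus and GELU are universal here, while ReLU and $\sin$ are not.
\item For $\tanh$ and similar analytic activations, the fixed point iteration of a scalar Fredholm equation, started at the input, can be made to converge to an approximation of any continuous operator (Theorem~\ref{thm:fredholm}). This holds on cubes of any dimension. On an interval it survives Chebyshev discretization for inputs in a H\"older ball (Corollary~\ref{cor:spectral}).
\item If a scalar Urysohn equation with continuous kernel has at most one solution for \emph{every} input, then some linear functional of the input increases with the solution (Theorem~\ref{thm:order}). No such equation approximates $f\mapsto f^2$ uniformly, even on three inputs. The obstruction disappears when the error is measured in $L^p$, $p<\infty$ (Proposition~\ref{prop:sharp}).
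\item For smooth sigmoidal $\sigma$, every local minimizer of the population loss, among square integrable Volterra kernels and biases, is the best causal predictor (Theorem~\ref{thm:landscape}).
\end{itemize}

The universality theorems that we know of all use some auxiliary space. Operator networks have hidden layers or lift the input to many channels \cite{CC,Kov,LLS,CHT}. Universal causal models have a hidden state of growing dimension and a readout \cite{BC,LRM}. The universal integral operators of \cite{ZB} use the Gavurin integral, whose integrand sees the entire input function. Likewise, the implicit models of \cite{LDOY} allow a general update map of the whole input and state.

Several ideas below have precedents. Treating time windows of one signal as neurons is the principle of delay-based networks \cite{App,Stelzer}. There the input is preprocessed and the output is decoded from the signal, whereas here the signal itself must stay close to the target at all times. Differentiating a mollified activation is a device of \cite{LLPS}, and \cite{KL} uses second derivatives to multiply in deep networks. The determinant argument in Theorem~\ref{thm:order} is related to the finite dimensional theory of $P$-matrices \cite{GN,SW}. Theorem~\ref{thm:landscape} combines the needle variations of optimal control with the insertion of a new neuron, as in the theory of infinitely wide networks \cite{Bengio,Lu}.

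\section{Methods}\label{sec:methods}

Let $I=[-1,1]$ and $X=C(I)$. An unmarked norm of a function is the uniform norm. Throughout, $\K\subset X$ is compact, hence bounded and equicontinuous. A scalar NIE is an equation of Urysohn type,
\begin{equation}\label{eq:ury}
y(t)=f(t)+\int_{-1}^{\alpha(t)}G(y(s),t,s)\,ds ,
\end{equation}
with $G$ continuous. It is a Volterra equation if $\alpha(t)=t$ and a Fredholm equation if $\alpha(t)=1$. We abbreviate it as $y=f+T(y)$. Its \emph{fixed point iteration} is $y_0=f$, $y_{\nu+1}=f+T(y_\nu)$, as in \cite[Algorithm 1]{Z}.

Most of our positive results need only the Hammerstein equations
\begin{equation}\label{eq:ham}
y(t)=f(t)+b(t)+\int_{-1}^{\alpha(t)}k(t,s)\,\sigma(y(s))\,ds ,
\end{equation}
where $\sigma$ is fixed and $k,b$ are the parameters. These have the form \eqref{eq:ury}, with $G=k\sigma(y)+b(t)/(\alpha(t)+1)$. In our Volterra approximations $b$ either vanishes near $-1$ or is a polynomial with $b(-1)=0$, so $G$ is continuous.

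A continuous $k$ on $I^2$ is a \emph{delay kernel} if, for some $\delta>0$, it vanishes whenever $s>t-\delta$. With such a kernel, \eqref{eq:ham} determines $y$ successively on intervals of length $\delta$. Hence there is exactly one solution for every $f\in X$, and the iteration reaches it in finitely many steps. A Volterra equation with continuous $k,b$ and Lipschitz $\sigma$ also has a unique solution, to which the iteration converges.

Our constructions add small offsets to the solution on short windows. The offsets hardly affect the uniform error, but the kernel can read them with a large gain. The difficulty is that it reads $\sigma(u+v)$, where $v$ is the offset and the background $u$ is large, depends on the input, and cannot be switched off.

\section{Theoretical framework and approximation capabilities}

\begin{definition}
An operator $S:\K\to X$ is \emph{causal} if $Sf(t)=Sf'(t)$ whenever $f,f'\in\K$ agree on $[-1,t]$. It \emph{preserves the initial value} if $Sf(-1)=f(-1)$ for all $f\in \K$.
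\end{definition}

\begin{definition}
A continuous $\sigma:\R\to\R$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $\sigma$ is affine on no open interval;
\item[(A2)] for each $p\ne0$, the function $\sigma(\cdot+p)-\sigma$ vanishes identically on no open interval.
\end{itemize}
\end{definition}

A monotone $\sigma$ is admissible exactly when (A1) holds. A real analytic $\sigma$ is admissible exactly when it is neither affine nor periodic. We consider three questions.

\begin{question}\label{q1}
The Volterra solution operators of Section~\ref{sec:methods} are continuous, causal and preserve the initial value. Do their uniform limits obey any other constraint?
\end{question}

\begin{question}\label{q2}
What can Fredholm equations approximate? In \cite[Section 4]{Z} it is suggested that the model could be constrained to secure convergence of the solver. Is anything lost by requiring unique solvability for all inputs?
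\end{question}

\begin{question}\label{q3}
The third question of \cite[Section 3]{Z} asks whether the operator can be learned by descent methods. Does the loss have spurious local minima?
\end{question}

\subsection{Volterra equations}

We begin with Question~\ref{q1}. The key fact is that small offsets suffice to multiply, whatever the background.

\begin{lemma}\label{lem:algebra}
Let $\sigma$ be continuous and satisfy {\rm(A1)}. Let $u\in C(\K)$ and $\epsilon>0$. Let $V\subset C(\K)$ be a closed subspace containing the constants, such that $\sigma(u+v)\in V$ for all $v\in V$ with $\|v\|<\epsilon$. Then $V$ is an algebra.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(-\epsilon/2,\epsilon/2)$ put $\sigma_\varphi(x)=\int\sigma(x+a)\varphi(a)\,da$. This function is smooth. Since $V$ is closed and contains the constants, $\sigma_\varphi(u+v)\in V$ for $v\in V$ with $\|v\|<\epsilon/2$. Given $v,w\in V$, take the mixed derivative of $\sigma_\varphi(u+\lambda v+\mu w)$ at $\lambda=\mu=0$. The difference quotients converge uniformly, so
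\[
a_\varphi\,vw\in V,\qquad\text{where } a_\varphi=\sigma_\varphi''(u).
\]
Let $M=\{a\in C(\K): aV\subset V\}$, a closed algebra containing the constants. We have shown that $a_\varphi v\in M$ for all $v\in V$. In particular $a_\varphi\in M$.

By (A1), the distribution $\sigma''$ vanishes on no interval. So at each point of $\K$ some $a_\varphi$ is nonzero, and by compactness a finite sum $a=\sum a_\varphi^2$ is strictly positive. Then $1/a$ is a uniform limit of polynomials in $a$, and belongs to $M$. For $v\in V$ we obtain $v=a^{-1}\sum a_\varphi\,(a_\varphi v)\in M$. Thus $V\subset M$.
\end{proof}

\begin{theorem}\label{thm:volterra}
For a continuous $\sigma$ the following are equivalent.
\begin{itemize}
\item[(a)] $\sigma$ is admissible.
\item[(b)] For every compact $\K\subset X$, every continuous causal $S:\K\to X$ that preserves the initial value, and every $\epsilon>0$, there are continuous $k,b$ such that, for each $f\in\K$, the Volterra equation \eqref{eq:ham} has a unique solution $y_f$, and $\|y_f-Sf\|\le\epsilon$.
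\end{itemize}
If {\rm(a)} holds, $k$ can be taken to be a delay kernel and $b$ to vanish near $-1$. If $\sigma$ is also Lipschitz, $k$ and $b$ can instead be taken to be polynomials, with $b(-1)=0$.
\end{theorem}

\begin{proof}
Assume (a). It suffices to reach the error $4\epsilon$. Put $Df=Sf-f$. This operator is continuous and causal, and $Df(-1)=0$.

\emph{Step 1: sampling.} Take a uniform grid $-1=t_0<\dots<t_m=1$ of mesh $h$, and write $\pi_if=(f(t_0),\dots,f(t_i))$. If $h$ is small, then for all $f,f'\in\K$ and all $i$,
\begin{itemize}
\item[(i)] $|Df(t)-Df(t')|\le\epsilon$ whenever $|t-t'|\le3h$;
\item[(ii)] $|Df(t_i)-Df'(t_i)|<\epsilon$ whenever $\pi_if=\pi_if'$.
\end{itemize}
Here (i) is the equicontinuity of $D(\K)$. If (ii) failed along a sequence $h\to0$, compactness would give $f,f',\tau$ with $f=f'$ on $[-1,\tau]$ and $|Df(\tau)-Df'(\tau)|\ge\epsilon$, against causality.

Let $A_i\subset C(\K)$ consist of the functions that depend only on $\pi_if$. By compactness there is $r>0$ such that the inequality in (ii) holds whenever $|\pi_if-\pi_if'|<r$. Choose a partition of unity $\chi_l$ on $\pi_i\K$ subordinate to finitely many balls of radius $r$, with centers $\pi_if_l$. Then $g_i(f)=\sum_l\chi_l(\pi_if)Df_l(t_i)$ belongs to $A_i$ and is within $\epsilon$ of $Df(t_i)$. Set also $g_{-1}=0$ and $t_{-1}=t_0$, and let $A_{-1}$ be the constants. For all $i\geq -1$,
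\begin{equation}\label{eq:g}
|g_i(f)-Df(t)|\le2\epsilon\qquad\text{if }|t-t_i|\le3h .
\end{equation}

\emph{Step 2: what small offsets can compute.} A \emph{network} is a finite, possibly empty, sequence of \emph{neurons} $(i_j,v_j)$, with \emph{stages} $0\le i_1\le i_2\le\dots\le m-1$ and $v_j\in C(\K)$, such that
\[
v_j\in\operatorname{span}\{1,x_1,\dots,x_{j-1}\},\qquad \|v_j-g_{i_j-1}\|<\epsilon,
\]
where $x_j(f)=\sigma\big(f(t_{i_j})+v_j(f)\big)$. Two networks can be merged into one, by sorting their neurons by stage and keeping the order within each network. Hence the union $V_i^0$ of the spaces $\operatorname{span}\{1,x_1,x_2,\dots\}$, over all networks with stages at most $i$, is a linear space. Let $V_i$ be its closure.

We claim that $A_i\subset V_i$ for $-1\le i\le m-1$. This is clear for $i=-1$. Suppose that $A_{i-1}\subset V_{i-1}$, so that $g_{i-1}\in V_i$, and put $u(f)=f(t_i)+g_{i-1}(f)$. If $v\in V_i$ and $\|v\|<\epsilon$, then $g_{i-1}+v$ is a limit of functions $v'\in V_i^0$ with $\|v'-g_{i-1}\|<\epsilon$. The neuron $(i,v')$ can be appended to a network that produces $v'$. Passing to the limit gives $\sigma(u+v)\in V_i$. By Lemma~\ref{lem:algebra}, $V_i$ is an algebra.

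Now let $\pi_if\ne\pi_if'$. If $f$ and $f'$ differ at a grid point before $t_i$, then $A_{i-1}$ separates them. Otherwise $u(f)\ne u(f')$, and by (A2) the function $\sigma(u+a)\in V_i$ separates them for some constant $|a|<\epsilon$. The Stone--Weierstrass theorem gives $A_i\subset V_i$, which proves the claim.

In particular, for each $0\le i\le m-1$ some network ends with a neuron of stage $i$. By merging, we fix a network with $n$ neurons in which every stage occurs. Write $v_j=\beta_j+\sum_{l<j}w_{jl}x_l$.

\emph{Step 3: the kernel.} Let $0<\delta<h$. Choose disjoint closed intervals $J_1<\dots<J_n$ with $J_j\subset(t_{i_j},t_{i_j}+\delta)$, and continuous probability densities $\rho_j$ supported in $J_j$. Put $J_0=\{-1\}$. Take a continuous partition of unity $\varphi_0,\dots,\varphi_n$ on $I$ such that $\varphi_j=1$ on $J_j$, and such that the support of $\varphi_j$ lies strictly to the right of $J_{j-1}$ and strictly to the left of $J_{j+1}$, when these exist. Define
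\[
b=\sum_{j=1}^n\beta_j\varphi_j,\qquad k(t,s)=\sum_{1\le l<j\le n}w_{jl}\,\varphi_j(t)\rho_l(s).
\]
Then $k$ is a delay kernel and $b$ vanishes near $-1$. The solution of \eqref{eq:ham} is
\[
y_f=f+\sum_{j=1}^n\tilde v_j(f)\varphi_j,\qquad
\tilde v_j(f)=\beta_j+\sum_{l<j}w_{jl}\int\rho_l(s)\,\sigma\big(f(s)+\tilde v_l(f)\big)\,ds .
\]
The numbers $\beta_j,w_{jl}$ do not depend on $\delta$. By equicontinuity and induction on $j$, $\tilde v_j\to v_j$ uniformly on $\K$ as $\delta\to0$. Fix $\delta$ with $\|\tilde v_j-v_j\|\le\epsilon$ for all $j$.

Consecutive neurons have stages differing by at most one, and the last stage is $m-1$. So if $j\ge1$ and $\varphi_j(t)\ne0$, then $|t-t_{i_j-1}|\le3h$, and \eqref{eq:g} gives $|\tilde v_j(f)-Df(t)|\le4\epsilon$. If $\varphi_0(t)\ne0$, then $|Df(t)|\le\epsilon$. Averaging with the weights $\varphi_j(t)$ gives $\|y_f-Sf\|\le4\epsilon$, which proves (b).

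If $\sigma$ is Lipschitz, Gronwall's inequality shows that $y_f$ depends continuously on $k$ and $b$, uniformly on $\K$. We may then replace them by polynomials.

\emph{Step 4: necessity.} Suppose that $\sigma$ is affine with slope $c$ on $(x-r,x+r)$. Take the constant inputs $f_0=x$ and $f_\pm=x\pm r/4$, and let $Sf(t)=f+|f-x|(1+t)/2$. Solutions $y_0,y_\pm$ within $r/10$ of their targets take values in $(x-r,x+r)$. Hence $d=y_++y_--2y_0$ solves $d(t)=c\int_{-1}^tk(t,s)d(s)\,ds$, and so $d=0$. But $d(1)\ge r/2-4r/10>0$.

Suppose next that $\sigma(x+p+a)=\sigma(x+a)$ for $|a|<r$, with $p\ne0$. Take the constant inputs $x$ and $x+p$, with targets $x$ and $x+p+r(1+t)/4$. If $y$ is a solution for $x+p$ within $r/10$ of its target, then $y-p$ is a solution for $x$. It is not within $r/10$ of $x$, which contradicts (b).
\end{proof}

\begin{remark}\label{rem:systems}
The implication (a)$\Rightarrow$(b) also holds for $\R^q$-valued inputs and outputs, with $k$ a $q\times q$ matrix and $\sigma$ applied to each component. One takes $g_i,v_j,x_j$ to be $\R^q$-valued, and lets the components of the $x_j$ span $V_i^0$. The rest of the proof is unchanged.
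\end{remark}

\subsection{Fredholm equations solved by iteration}

We turn to Question~\ref{q2}. In this subsection the domain is $\Omega=[-1,1]^d$ for any $d\geq1$, integrals are over $\Omega$, and $X=C(\Omega)$. We assume that
\begin{equation}\label{eq:H}
\sigma\text{ is real analytic on $\R$, and }\sigma^{(p)}\in L^1(\R)\setminus\{0\}\text{ for some }p\ge1 .
\end{equation}
This covers $\tanh$, the logistic function, softplus, GELU and SiLU.

\begin{lemma}\label{lem:square}
Assume \eqref{eq:H} and let $\eta,R>0$. Then $x^2$ is a limit in $C^1([-R,R])$ of linear combinations of $1$ and the translates $\sigma(x+a)$ with $|a|<\eta$.
\end{lemma}

\begin{proof}
Let $\mu$ be a signed measure on $[-R,R]$ with $\int\sigma'(x+a)\,d\mu(x)=0$ for $|a|<\eta$. By analyticity this holds for all real $a$, and so $\int\sigma^{(p)}(x+a)\,d\mu(x)\equiv0$. Taking Fourier transforms, the entire function $\hat\mu$ vanishes on an interval. Thus $\mu=0$. By the Hahn--Banach theorem, $2x$ is a uniform limit of combinations of the $\sigma'(x+a)$. Now integrate.
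\end{proof}

\begin{lemma}\label{lem:nilpotent}
For $f\in\K$ let $\Psi_f:\R^n\to\R^n$ be $C^1$, with $\Psi_f(z)$ and $\Psi_f'(z)$ jointly continuous. Suppose that the $l$-th component of $\Psi_f$ depends only on $z_1,\dots,z_{l-1}$, and let $z^*(f)$ be the unique fixed point. Let $w_0\in\R^n$ and $0<\gamma<1$. Then there are a closed ball $B'$ and $\kappa>0$ with the following property. If $f\in\K$, $\|\Phi-\Psi_f\|_{C^1(B')}<\kappa$ and $|z^1-w_0|<1$, then the iterates of $z^1$ under $\Phi$ converge geometrically to a fixed point $\tilde z$. Moreover $|\tilde z-z^*(f)|<\gamma$, and $\Phi'(\tilde z)$ has spectral radius less than one.
\end{lemma}

\begin{proof}
The iterate $\Psi_f^n$ is the constant map $z^*(f)$. Let $B$ be a closed ball containing the unit neighborhoods of $w_0$ and of $z^*(\K)$. Let $B'$ contain the unit neighborhoods of all $\Psi_f^\nu(B)$, $0\le\nu\le n$. As $\kappa\to0$, the map $\Phi^n$ tends to the constant $z^*(f)$ in $C^1(B)$, uniformly in $f$. So for small $\kappa$ it is a $\frac12$-contraction of $B$, whose fixed point $\tilde z$ is as close to $z^*(f)$ as we wish. Then $\Phi(\tilde z)$ lies in $B$ and is fixed by $\Phi^n$, so it equals $\tilde z$. The remaining assertions follow from the contraction property.
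\end{proof}

\begin{theorem}\label{thm:fredholm}
Assume \eqref{eq:H}. Let $S:\K\to X$ be continuous and let $\epsilon>0$. There are polynomials $k,b$ such that, for every $f\in\K$, the fixed point iteration of the Fredholm equation \eqref{eq:ham}, started at $f$, converges geometrically to a solution $y_f$ with $\|y_f-Sf\|\le\epsilon$. The derivative $T'(y_f)$ has spectral radius less than one.

If $Q_N$ are quadrature rules that converge on $C(\Omega)$, the same conclusions hold with $Q_N$ in place of the integral, for all large $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: a program for $S$.} The set $\{Sf-f\}$ is compact. A partition of unity therefore gives finitely many $e_l\in X$ and $c_l\in C(\K)$ with $\|Sf-f-\sum c_l(f)e_l\|<\epsilon$ on $\K$. By Stone--Weierstrass, we may take the $c_l$ to be polynomials in finitely many values $f(t_1),\dots,f(t_m)$, with $m\geq 1$.

Polynomials can be evaluated by affine operations and squarings. We introduce a variable $z_l$ for each intermediate or final result, put $e_l=0$ for the intermediate ones, and write $Ez=\sum z_le_l$. This gives a map $\Psi_f:\R^n\to\R^n$ whose $l$-th component is a fixed affine function of the $f(t_i)$ and of $z_j,z_j^2$ for $j<l$. Its fixed point satisfies $\|f+Ez^*(f)-Sf\|<\epsilon$.

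\emph{Step 2: removing the background.} The kernel will not see $f(t_i)$, but rather
\[
u_i=f(t_i)+(Ez)(t_i).
\]
Substituting $f(t_i)=u_i-(Ez)(t_i)$, we write $\Psi_f(z)$ as a constant $w_0\in\R^n$ plus a combination, with fixed vector coefficients, of the $u_i$, $z_l$ and $z_l^2$. Choose $\gamma<1$ with $\gamma\|E\|\le\epsilon$, and take $B',\kappa$ from Lemma~\ref{lem:nilpotent}. Choose $\eta>0$ with $\eta(3+\sup|z^*|)\le\epsilon$. Now use the identities
\[
u_i=\frac{(u_i+\eta)^2-(u_i-\eta)^2}{4\eta},\qquad
z_l=\frac{(z_l+1)^2-(z_l-1)^2}{4},
\]
\[
\zeta^2=\frac{(u_1+\eta\zeta)^2+(u_1-\eta\zeta)^2-2u_1^2}{2\eta^2}\qquad(\zeta=z_l,\ z_l\pm1).
\]
They give the exact formula
\[
\Psi_f(z)=w_0+\sum_jw_j\big(u_{i_j}+a_j(z)\big)^2,
\]
where the $a_j$ are affine, $|a_j(z)|\le\eta(1+|z|)$, and the vectors $w_j$ satisfy
\begin{equation}\label{eq:zero}
\sum_{j:\,i_j=i}w_j=0\qquad\text{for each }i .
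\end{equation}

Replace the square by an approximation from Lemma~\ref{lem:square}, on an interval containing all the arguments that occur for $f\in\K$ and $z\in B'$. Its constant term cancels by \eqref{eq:zero}. After relabeling we obtain
\[
\tilde\Psi_f(z)=w_0+\sum_jw_j\,\sigma\big(u_{i_j}+a_j(z)\big),\qquad
\|\tilde\Psi_f-\Psi_f\|_{C^1(B')}<\kappa/2 ,
\]
where now $|a_j(z)|\le\eta(2+|z|)$, and \eqref{eq:zero} still holds.

\emph{Step 3: the kernel.} Choose continuous functions $0\le\psi_j\le1$ with disjoint supports, the support of $\psi_j$ lying within distance $\delta$ of $t_{i_j}$, together with continuous probability densities $\rho_j$ supported where $\psi_j=1$. Put
\[
Y(z)=Ez+\sum_ja_j(z)\psi_j,\qquad Z(y)=w_0+\sum_jw_j\int\rho_j\,\sigma(y),\qquad T=Y\circ Z .
\]
Since $Y$ is affine, $T(y)=b+\int k(\cdot,s)\sigma(y(s))\,ds$, with $b=Y(w_0)$ and $k(t,s)=\sum_j(Y'w_j)(t)\rho_j(s)$. For $\nu\geq1$ the iterates are $y_\nu=f+Y(z^\nu)$, where $z^1=Z(f)$ and $z^{\nu+1}=\Phi_f(z^\nu)$, with
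\[
\Phi_f(z)=Z(f+Y(z))=w_0+\sum_jw_j\int\rho_j\,\sigma\big(f+Ez+a_j(z)\big).
\]
As $\delta\to0$, we have $\Phi_f\to\tilde\Psi_f$ in $C^1(B')$. Also $Z(f)\to w_0$, by \eqref{eq:zero}. Both limits are uniform on $\K$. Fix $\delta$ such that
\begin{equation}\label{eq:close}
\sup_{f\in\K}\|\Phi_f-\Psi_f\|_{C^1(B')}<\kappa,\qquad \sup_{f\in\K}|Z(f)-w_0|<1 .
\end{equation}

These strict inequalities persist when the finitely many functions $e_l,\psi_j,\rho_j$ in $Y$ and $Z$ are replaced by close enough polynomials. We do this, changing $Y$ by at most $\epsilon$ on $B'$. Then $k$ and $b$ are polynomials. By Lemma~\ref{lem:nilpotent}, $y_\nu$ converges geometrically to $y_f=f+Y(\tilde z)$, and
\[
\|y_f-Sf\|\le\|f+Ez^*-Sf\|+\|E(\tilde z-z^*)\|+\max_j|a_j(\tilde z)|+\epsilon\le4\epsilon .
\]
The operators $T'(y_f)=Y'Z'(y_f)$ and $\Phi_f'(\tilde z)=Z'(y_f)Y'$ have the same nonzero spectrum. Rescaling $\epsilon$ gives the first part of the theorem.

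Finally, the integrands in $Z(f)$, $\Phi_f$ and $\Phi_f'$ range over a compact subset of $C(\Omega)$ when $f\in\K$ and $z\in B'$. By the uniform boundedness principle, $Q_N$ converges uniformly on that set. So \eqref{eq:close} holds with $Q_N$ in place of the integral when $N$ is large.
\end{proof}

\begin{remark}
The solutions $y_f$ are isolated, attracting and of index one, but $T$ is far from a contraction. This cannot be avoided. If $S=0$ is approximated within $\epsilon$, the identity $T(y_f)=y_f-f$ forces the Lipschitz constant of $T$ to be at least $\operatorname{diam}(\K)/(2\epsilon)-1$.
\end{remark}

\subsection{Uniquely solvable Fredholm equations}

We return to $X=C(I)$, and write $y>z$ if $y(t)>z(t)$ for all $t$. A Volterra equation satisfies $f(-1)=y(-1)$, so the linear functional $f\mapsto f(-1)$ increases with the solution. We now show that uniqueness alone forces a Fredholm equation to have such a functional.

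\begin{theorem}\label{thm:order}
Let $G$ be continuous on $\R\times I^2$. Suppose that the Fredholm equation \eqref{eq:ury} has at most one solution in $X$ for every $f\in X$. Then there is a bounded linear functional $\ell$ on $X$ such that $\ell(f)>\ell(g)$ whenever $f$ and $g$ have solutions $y$ and $z$ with $y>z$.
\end{theorem}

The operator $T$ is completely continuous, and the hypothesis says that $F=\id-T$ is injective. We use three classical facts.
\begin{itemize}
\item[(F1)] An injective completely continuous perturbation $F$ of the identity is open. There is $\iota\in\{\pm1\}$ such that the Leray--Schauder degree $\deg(F,U,g)$ equals $\iota$ for every bounded open $U$ and every $g\in F(U)$. It is zero if $g\notin F(\overline U)$ \cite{Deimling}.
\item[(F2)] For a continuous kernel $k$, the operator $\id-k$ is invertible exactly when
\[
\det(\id-k)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}\det\big[k(s_a,s_b)\big]_{a,b\le n}\,ds
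\]
is nonzero. Its Leray--Schauder index is then the sign of this determinant, since both equal $(-1)^m$, where $m$ counts the real eigenvalues greater than one with algebraic multiplicity \cite{Deimling,GGK}.
\item[(F3)] The regular values of a $C^1$ Fredholm map of index zero, defined on an open subset of a separable Banach space, are dense \cite{Smale}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For $y>z$ define the \emph{secant kernel}
\[
k_{z,y}(t,s)=\frac{G(y(s),t,s)-G(z(s),t,s)}{y(s)-z(s)} .
\]
Let $\mathcal M$ be the set of finite sums $\sum_ip_i(s)k_{z_i,y_i}(t,s)$, where $y_i>z_i$, and the $p_i\ge0$ are continuous with $\sum p_i=1$.

\emph{Step 1: $\iota\det(\id-k)\ge0$ for all $k\in\mathcal M$.} Let $\nu_s$ be the mixture, with weights $p_i(s)$, of the uniform distributions on $[z_i(s),y_i(s)]$. Let $\bar T$ be the Urysohn operator with kernel $\bar G(x,t,s)=\int G(x+a,t,s)\,d\nu_s(a)$. We have $\partial_x\bar G=\sum p_i\,k_{x+z_i,x+y_i}$. Hence $\bar T$ is $C^1$ and $\bar T'(0)=k$.

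There is a bounded sequence $d_n\in X$ such that, for every continuous $H$,
\[
\int H(d_n(s),s)\,ds\longrightarrow\iint H(a,s)\,d\nu_s(a)\,ds .
\]
To obtain it, divide $I$ into $n$ equal intervals. On each one, run through the rescaled quantile function of $\nu_s$, with $s$ the left endpoint. Then modify the result on a set of measure less than $1/n$ to make it continuous, keeping its bounds.

Put $T_n(y)=T(y+d_n)$. On each bounded set the $T_n$ are equicontinuous and take values in a common compact set. By the choice of $d_n$, it follows that $T_n(y)\to\bar T(y)$ in $X$ for every $y$.

Suppose that $\det(\id-k)\ne0$, and put $g=-\bar T(0)$. On the closure of a small ball $B$ about $0$, the map $\id-\bar T$ takes the value $g$ only at $0$. For large $n$, no convex combination of $\id-\bar T$ and $\id-T_n$ takes the value $g$ on $\partial B$. Otherwise a subsequence of such points would converge to a solution of $y-\bar T(y)=g$ on $\partial B$. Since $y-T_n(y)=F(y+d_n)-d_n$, we obtain
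\[
\operatorname{sign}\det(\id-k)=\deg(\id-T_n,B,g)=\deg(F,B+d_n,g+d_n)\in\{0,\iota\}.
\]

\emph{Step 2: if $z_1<y_1$, there are $z_1<z<y<y_1$ with $\det(\id-k_{z,y})\ne0$.} Let $B$ be the ball with center $y_*=(z_1+y_1)/2$ and radius $\frac14\min(y_1-z_1)$. For a constant $h>0$, the operator $T^h(x)=\int_0^1T(x+\theta h)\,d\theta$ is completely continuous and $C^1$, with derivative $k_{x,x+h}$. It tends to $T$ uniformly on $\overline B$ as $h\to0$. So for small $h$, the map $\id-T^h$ has degree $\iota$ on $B$ at all points near $F(y_*)$, and its image contains an open set. By (F3), its derivative is invertible at some $x\in B$. Take $z=x$ and $y=x+h$.

\emph{Step 3: no positive relation.} We claim that
\begin{equation}\label{eq:relation}
\sum_i\lambda_i\big(F(y_i)-F(z_i)\big)\ne0
\end{equation}
for every nonempty finite family with $\lambda_i>0$ and $y_i>z_i$. Suppose that the sum vanishes. Put
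\[
w=\sum_i\lambda_i(y_i-z_i)>0,\qquad p_i=\frac{\lambda_i(y_i-z_i)}{w},\qquad k_0=\sum_ip_i(s)\,k_{z_i,y_i}\in\mathcal M .
\]
Then $(\id-k_0)w$ is the sum in \eqref{eq:relation}, so $\det(\id-k_0)=0$.

Let $k_1=k_{z,y}$ be given by Step 2. The kernel $k_{z_1,y_1}$ is a mixture of $k_{z_1,z}$, $k_1$ and $k_{y,y_1}$ with strictly positive continuous weights. Thus $k_0$ can be written as an element of $\mathcal M$ in which $k_1$ has weight at least some $c\in(0,1)$. It follows that
\[
k_\chi(t,s)=k_0(t,s)+\chi(s)\big(k_1(t,s)-k_0(t,s)\big)
\]
lies in $\mathcal M$ for every $\chi\in X$ with $\|\chi\|\le c$, whatever the sign of $\chi$. Set $\Delta(\chi)=\det(\id-k_\chi)$. We know that $\Delta(0)=0$, that $\Delta(1)\ne0$, and that $\iota\Delta\ge0$ near $0$.

Expand the determinants of (F2) column by column. This gives
\[
\Delta(\chi)=\sum_{r\ge0}\int_{I^r}\Delta_r(s_1,\dots,s_r)\,\chi(s_1)\cdots\chi(s_r)\,ds,
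\]
\[
\Delta_r=\sum_{n\ge r}\frac{(-1)^n}{r!\,(n-r)!}\int\det M_{n,r}\;ds_{r+1}\cdots ds_n ,
\]
where the $(a,b)$ entry of $M_{n,r}$ is $(k_1-k_0)(s_a,s_b)$ for $b\le r$, and $k_0(s_a,s_b)$ for $b>r$. Hadamard's bound $|\det M_{n,r}|\le C^nn^{n/2}$ makes these series converge absolutely and uniformly. Each $\Delta_r$ is thus continuous and symmetric. It vanishes when two arguments coincide, because two rows are then equal.

Let $r$ be least with $\Delta_r\not\equiv0$. It exists because $\Delta(1)\neq0$, and $r\ge1$ because $\Delta(0)=0$. Choose $s_1,\dots,s_r$ with $\Delta_r(s_1,\dots,s_r)\ne0$. Let $\chi_\pm=\pm\rho_1+\rho_2+\dots+\rho_r$, where $\rho_a$ is a continuous probability density concentrated near $s_a$. As the densities concentrate, the terms with a repeated index tend to zero, so the $r$-th term of $\Delta(\chi_\pm)$ tends to $\pm r!\,\Delta_r(s_1,\dots,s_r)$. Fix densities for which these two terms have opposite signs. Then $\Delta(\tau\chi_+)$ and $\Delta(\tau\chi_-)$ have opposite signs for small $\tau>0$. This contradiction proves \eqref{eq:relation}.

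\emph{Step 4: separation.} The sums in \eqref{eq:relation} form a convex cone that does not contain $0$. The cone is open because $F$ is open. By the Hahn--Banach theorem, some bounded linear functional is strictly positive on it.
\end{proof}

\begin{corollary}\label{cor:three}
Suppose that an equation as in Theorem~\ref{thm:order} has solutions $y_c$ for the constant inputs $c=-1,0,1$. Then $\max_c\|y_c-c^2\|\ge\frac12$.
\end{corollary}

\begin{proof}
Otherwise $y_{\pm1}>\frac12>y_0$, so that $\ell(1)>0$ and $\ell(-1)>0$.
\end{proof}

The obstruction is absent as soon as the target is linear at one endpoint.

\begin{proposition}\label{prop:sharp}
Let $\sigma$ be admissible. Consider the Fredholm equations \eqref{eq:ury} with $G=k_0(t)+k_1(t,s)y+k_2(t,s)\sigma(y)$, the $k_i$ continuous, that have exactly one solution for every $f\in X$. Let $S:\K\to X$ be continuous.
\begin{itemize}
\item[(a)] If $Sf(-1)=\ell(f)$ for a bounded linear functional $\ell$, then $S$ is a uniform limit of solution operators of such equations.
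\item[(b)] In any case $S$ is such a limit in the norm $\sup_{f\in\K}\|\cdot\|_{L^p}$, for $1\le p<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), we store samples of $f$ near $t=-1$, which makes the problem causal. As in Step 1 of Theorem~\ref{thm:fredholm}, choose points $t_i$ and a continuous $\Phi:\R^m\to X$ with $\|Sf-\Phi(f(t_1),\dots,f(t_m))\|<\epsilon$ on $\K$. Choose $\eta>0$ with $\eta\sup_\K\|f\|\le\epsilon$. Take continuous $0\le\psi_i\le1$ with disjoint supports in $(-1,-1+\delta)$, and points $s_i$ with $\psi_i(s_i)=1$. Take a continuous $0\le\chi\le1$ that is $0$ on $[-1,-1+\delta]$ and $1$ on $[-1+2\delta,1]$. Define $A=\id+R$ and $\tilde S$ by
\[
Rf=\ell(f)-f(-1)+\eta\sum_if(t_i)\psi_i,\qquad
\tilde Sg=(1-\chi)g+\chi\,\Phi\Big(\Big(\frac{g(s_i)-g(-1)}{\eta}\Big)_{i\le m}\Big).
\]
The operator $\tilde S$ is continuous and causal on $X$, and preserves the initial value. For $g=Af$, the arguments of $\Phi$ are $f(t_i)+(f(s_i)-f(-1))/\eta$. These tend to $f(t_i)$ uniformly on $\K$ as $\delta\to0$. For small $\delta$ we also have $|Af-Sf|\le2\epsilon$ on $[-1,-1+2\delta]$, since $Af(-1)=Sf(-1)$. So we can fix $\delta$ with $\sup_\K\|\tilde S(Af)-Sf\|<3\epsilon$.

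This inequality persists under perturbations of $R$ that are uniformly small on $\K$. Every bounded functional is, uniformly on $\K$, a limit of functionals with continuous densities. We may therefore assume that $R$ has a continuous kernel of finite rank. After multiplying $R$ by a number close to one, we may also assume that $A$ is invertible.

Apply Theorem~\ref{thm:volterra} to $\tilde S$ on $A\K$. It gives $V(y)=b+\int k\,\sigma(y)$, with $k$ a delay kernel, such that the solution of $y=Af+V(y)$ is within $4\epsilon$ of $Sf$ for $f\in\K$. This equation has exactly one solution for every $f\in X$. It is equivalent to $y=f+A^{-1}Ry+A^{-1}V(y)$, which has the required form.

For (b), apply (a) to $\chi S$ with $\ell=0$, and let $\delta\to0$.
\end{proof}

\section{Algorithm}

We first translate Theorem~\ref{thm:fredholm} to the spectral setting. Let $P_N$ be polynomial interpolation at the Chebyshev points $t_j=\cos(j\pi/N)$, $0\le j\le N$. Spectral integration of the interpolant is the Clenshaw--Curtis rule $\int P_Ng=\sum_j\omega_jg(t_j)$. In terms of nodal values, the solver is
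\begin{equation}\label{eq:solver}
\mathbf y_0=\mathbf f,\qquad \mathbf y_{\nu+1}=\mathbf f+\mathbf b+W\sigma(\mathbf y_\nu),\qquad W_{ij}=\omega_jk(t_i,t_j).
\end{equation}
There is one activation per collocation point, and the only parameters are $W$ and $\mathbf b$.

\begin{corollary}\label{cor:spectral}
Assume \eqref{eq:H}. Let the compact set $\K\subset C(I)$ be bounded in a H\"older space, let $S:\K\to C(I)$ be continuous, and let $\epsilon>0$. There are polynomials $k,b$ such that, for all large $N$ and all $f\in\K$, the iteration \eqref{eq:solver} converges, and the interpolant of its limit is within $\epsilon$ of $Sf$.
\end{corollary}

\begin{proof}
The Clenshaw--Curtis rules converge on $C(I)$, and $\|P_N\|=O(\log N)$ \cite{Trefethen}. Apply Theorem~\ref{thm:fredholm} with $\epsilon/2$. The limit of \eqref{eq:solver} consists of the nodal values of $f+q$, where $\|f+q-Sf\|\le\epsilon/2$ and $q$ is a polynomial of degree bounded independently of $N$ and $f$. For large $N$ its interpolant is $P_Nf+q$. By Jackson's theorem, $P_Nf\to f$ uniformly on $\K$.
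\end{proof}

We now address Question~\ref{q3}, for the undiscretized Volterra model. Let $(f,u)$ be a random input-output pair, with $f\in\K$ almost surely and $\mathbb E\|u\|_{L^2(I)}^2<\infty$. No relation between $f$ and $u$ is assumed. Let $\mathcal H=L^2(\mathbb P\otimes dt)$, and let $\mathcal F_\tau$ be the $\sigma$-algebra generated by $f|_{[-1,\tau]}$.

The space $\mathcal A\subset\mathcal H$ of \emph{causal predictors} is the closed span of the products $\xi\varphi(t)$, where, for some $\tau$, the variable $\xi$ is bounded and $\mathcal F_\tau$-measurable and $\varphi\in L^2(I)$ vanishes on $[-1,\tau]$. This is the $L^2$ space of the predictable $\sigma$-algebra. The \emph{best causal predictor} $u^*$ is the orthogonal projection of $u$ on $\mathcal A$. The parameters $\theta=(k,b)$ range over the Hilbert space $\Theta=L^2(\{s<t\})\times L^2(I)$, and the loss is
\[
\mathcal L(\theta)=\mathbb E\int_{-1}^1|y_\theta(t)-u(t)|^2\,dt,
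\]
where $y_\theta$ solves the Volterra equation \eqref{eq:ham}.

\begin{theorem}\label{thm:landscape}
Let $\sigma$ be $C^1$ and strictly increasing, with $\sigma$ and $\sigma'$ bounded. If $\theta$ is a local minimizer of $\mathcal L$ on $\Theta$, then $y_\theta=u^*$, and $\theta$ is a global minimizer. If $\sigma$ also satisfies {\rm(A1)}, then $\inf\mathcal L=\|u-u^*\|_{\mathcal H}^2$, whether or not a minimizer exists.
\end{theorem}

\begin{proof}
An affine change of $\sigma$ corresponds to a linear homeomorphism of $\Theta$. So we may assume that $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$.

\emph{Step 1: linearization.} Fix $\theta$. Split $I$ into finitely many intervals $I_a$ with $\|\sigma'\|\,\|k\|_{L^2(I_a^2)}\le\frac12$, and solve successively on them. This shows that for $g\in\mathcal A$ the equation
\[
y^g=f+b+g+k\,\sigma(y^g)
\]
has a unique solution, which lies in $\mathcal A$ and is Lipschitz in $g$. In the same way, the operators $v\mapsto v-k(mv)$ have uniformly bounded inverses on $\mathcal A$, for predictable $m$ with $|m|\le\|\sigma'\|$.

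Write $y=y^0=y_\theta$, and let $L$ be the inverse for $m=\sigma'(y)$. The quotient $q=(y^{\eta g}-y)/\eta$ solves $q=g+k(m_\eta q)$, where $m_\eta\to\sigma'(y)$ boundedly and in measure as $\eta\to0$. By dominated convergence, $q\to Lg$ in $\mathcal H$. Hence
\begin{equation}\label{eq:first}
\|y^{\eta g}-u\|_{\mathcal H}^2=\mathcal L(\theta)+\eta\Lambda(g)+o(\eta),\qquad\Lambda(g)=2\langle y-u^*,Lg\rangle .
\end{equation}
Since $y\in\mathcal A$, we have $\mathcal L(\theta)=\|y-u^*\|_{\mathcal H}^2+\|u-u^*\|_{\mathcal H}^2$. For the first assertion it is thus enough to show that $\theta$ is not a local minimizer when $y\ne u^*$. In that case $\Lambda\ne0$, because $L$ is onto.

\emph{Step 2: a useful neuron.} Choose a generator $\xi\varphi$ of $\mathcal A$ with $\Lambda(\xi\varphi)\ne0$. After changing $\varphi$ slightly and increasing $\tau$ slightly, we may assume that $\tau>-1$ and that $\varphi$ vanishes on $[-1,\tau']$ for some $\tau'>\tau$.

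Let $\Xi=\sigma(y)|_{[-1,\tau]}\in L^2(-1,\tau)$. It depends continuously on $f|_{[-1,\tau]}$, which ranges over a compact set. It also determines this restriction, since $\sigma$ is injective and $f=y-b-k\sigma(y)$. So $\Xi$ generates $\mathcal F_\tau$, and $U\mapsto\Lambda(\mathbf 1_{\{\Xi\in U\}}\varphi)$ is a nonzero signed measure on $L^2(-1,\tau)$. By uniqueness of Fourier transforms, one of its one dimensional projections is nonzero. Hence there are $a\in L^2(-1,\tau)$ and $\beta\in\R$ such that
\[
w=\beta+\int_{-1}^\tau a\,\sigma(y)\,ds,\qquad g=\mathbf 1_{\{w>0\}}\,\varphi
\]
satisfy $\Lambda(g)\ne0$. A small decrease of $\beta$ ensures $\mathbb P(w=0)=0$. Replacing $\varphi$ by $-\varphi$ if needed, we have $\Lambda(g)<0$.

\emph{Step 3: inserting it.} Let $s_0\in(\tau,\tau')$ be a Lebesgue point of the integrable function $s\mapsto\mathbb Eu(s)^2+\int_s^1k(t,s)^2dt$. For small $\delta$ put $J=[s_0,s_0+\delta]$, $\eta=\delta^{2/3}$ and $\lambda=\delta^{-1/10}$. Define $\tilde\theta=(\tilde k,\tilde b)$ by
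\[
\begin{aligned}
\tilde k(t,s)&=\lambda a(s)\mathbf 1_{\{s<\tau\}}, & \tilde b(t)&=\lambda\beta && \text{for }t\in J,\\
\tilde k(t,s)&=k(t,s)+\tfrac{\eta}{\delta}\,\varphi(t)\mathbf 1_J(s), & \tilde b(t)&=b(t) && \text{for }t\notin J.
\end{aligned}
\]
Then $\|\tilde\theta-\theta\|_\Theta^2=O(\lambda^2\delta+\eta^2/\delta)+o(1)$, which tends to zero. The new solution $\tilde y$ equals $y$ before $J$, and equals $f+\lambda w$ on $J$. Outside $J$ it coincides with $y^{\tilde g}$, where $\tilde g=0$ up to $s_0+\delta$, and afterwards
\[
\tilde g(t)=\frac{\eta\,\varphi(t)}{\delta}\int_J\sigma(f+\lambda w)\,ds+\int_Jk(t,s)\big(\sigma(\tilde y)-\sigma(y)\big)\,ds .
\]
Since $\lambda\to\infty$, the first term is $\eta g+o(\eta)$ in $\mathcal H$. By the Cauchy--Schwarz inequality and the choice of $s_0$, the second is $O(\delta)$. As $f$ and $w$ are bounded, $J$ contributes $O(\lambda^2\delta)=O(\delta^{4/5})$ to the loss. Both errors are $o(\eta)$. The Lipschitz dependence on $g$ and \eqref{eq:first} now give
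\[
\mathcal L(\tilde\theta)\le\mathcal L(\theta)+\eta\Lambda(g)+o(\eta)<\mathcal L(\theta)
\]
for small $\delta$, as required.

\emph{Step 4: the infimum.} The element $u^*-f$ of $\mathcal A$ is a limit of finite sums $\sum\xi_l\varphi_l$, where $\xi_l$ is a continuous function of $f|_{[-1,\tau_l]}$, and $\varphi_l$ is continuous and vanishes on $[-1,\tau_l]$. Each operator $f\mapsto f+\sum\xi_l\varphi_l$ is continuous, causal and preserves the initial value. If (A1) holds, then $\sigma$ is admissible and Theorem~\ref{thm:volterra} applies to it.
\end{proof}

\section{Examples}

\subsection{Delay equations and running maxima}
Let $H$ be Lipschitz and $r>0$. Let $Sf=x$ be the solution of
\[
x(t)=f(t)+\int_{-1}^tH\big(x(s),x(s-r)\big)\,ds,\qquad x(t)=f(-1)\ \text{ for }t<-1 .
\]
The integrand couples two times, so the equation does not have the form \eqref{eq:ury}. Still, $S$ is continuous, causal and preserves the initial value, so Theorem~\ref{thm:volterra} applies. By Remark~\ref{rem:systems}, a delay system of this kind with $q$ components is approximated by an integral equation with the same $q$ components. The theorem applies equally to the nonsmooth operator $Sf(t)=\max_{s\le t}f(s)$.

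\subsection{The squaring operator}
Let $Sf=f^2$, on a compact set containing the constants $-1,0,1$. By Theorem~\ref{thm:fredholm}, the iteration of a Fredholm equation with $\sigma=\tanh$ computes $S$ to any accuracy. By Corollary~\ref{cor:three}, once the uniform error is below $\frac12$, that equation has more than one solution for some input in $X$. By Proposition~\ref{prop:sharp}, a uniquely solvable equation can nevertheless make the mean squared error arbitrarily small. A mean squared training loss need not reveal the obstruction.

\section{Conclusions}

A scalar integral equation with a suitable activation can approximate operators that come from no integral equation. For Volterra equations, causality and the initial value are the only constraints on a continuous target. For Fredholm equations solved by iteration there is no constraint. This supports the use of NIEs on systems of unknown type. It also means that approximability on a compact set of inputs does not show that the system obeys an integral equation. On the other hand, any design that guarantees uniqueness for all inputs gives up uniform universality, as long as the model remains a scalar Urysohn equation.

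Several problems remain open. We have not bounded the degree or the gain needed for a given accuracy. Theorem~\ref{thm:order} and Proposition~\ref{prop:sharp} give a necessary condition and a sufficient one, but do not determine the uniform closure of the uniquely solvable Fredholm equations. Finally, Theorem~\ref{thm:landscape} concerns the full Hilbert space of kernels. It does not cover a fixed spectral degree, and it does not assert that gradient descent converges.

\end{document}
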